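# Sparse Neural Optimization Kernels Descend at Every Sparsity Level: How Small Can the Descent Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-sparse Neural Optimization Kernel (NOK) of Lyu and Tsang runs hard thresholding on a tight frame built from a multiplicative subgroup modulo a prime $n$. Its layers are known to decrease the loss strictly when $k$ is below about $\sqrt n/2$. We study how far this guarantee extends. For every proper subgroup and every $k$, each layer decreases the loss by at least $1/(3200k)$ times the squared step length. The reason is that every nonzero $\{0,\pm1\}$-vector lies at distance at least $1/20$ from the row space of the frame. An example built from quartic characters attains the order $1/k$ at every prime $n=A^2+4$. It rules out any exponent below $0.381$ unconditionally, and any exponent below $1$ under the generalized Riemann hypothesis. For subgroups of order at most $n^{1-\beta}$, we also obtain a descent constant close to one at sparsity $n^{1/2+c}$.

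## 1 Introduction

Many network architectures are obtained by unrolling an optimization method, so that depth corresponds to progress on an objective. Lyu and Tsang [1] develop this view for the NOK family. Their strongest non-convex guarantee, Theorem 5 of [1], concerns the activation that keeps the $k$ largest entries. It uses the subgroup frames of [2], indexed by a prime $n$ and a subgroup $\Lambda\subset\mathbb F_n^*$ of order $m$. A coherence estimate gives the descent constant
$$1-\frac mn-\frac{2k-1}{\sqrt n},\tag{1}$$
which is positive only for $k$ below about $\sqrt n/2$.

The standard analysis of iterative hard thresholding [3] gives descent at every sparsity when the operator has norm less than one. The NOK frame has norm exactly one, and there the standard constant vanishes. Qiu and Dogandžić [4] treat this critical iteration by excluding sparse vectors from the row space. With the Chebotarëv–Tao uncertainty principle [5], their argument gives strict descent for $2k\le n-m$. It supplies no useful constant, and it stops working once the row space contains $2k$-sparse vectors.

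Quantitative estimates meet a square-root barrier. For the quadratic residues, restricted isometry beyond $\sqrt n$ is known to us only conditionally [6]. Additive energy gives uncertainty principles for smaller frequency sets [7]. However, the energy of $\Lambda$ is at least $m^4/n$, so this method cannot pass $\sqrt n$ when $m>n^{3/4}$.

We use the fact that a hard-thresholding step with little descent must be close to a multiple of a $\{0,\pm1\}$-vector. This turns the descent constant into an arithmetic quantity. We obtain the following results.

- Every nonzero $\{0,\pm1\}$-vector is at distance at least $1/20$ from the row space, for every proper subgroup. Hence the descent constant is at least $1/(1600k)$ for all $k$.
- An explicit trajectory shows that $1/k$ is the right order at every prime $A^2+4$. It is not known that there are infinitely many such primes, so we also give an unconditional version and a version under the generalized Riemann hypothesis (GRH).
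- For $m\le n^{1-\beta}$, the constant stays close to one polynomially beyond $\sqrt n$. For sufficiently large subgroups of even order, it is already small at an arbitrarily small linear sparsity.

Proofs are in the appendices.

## 2 The $k$-Sparse Structured NOK

Let $n$ be an odd prime, and let $\Lambda\subset\mathbb F_n^*$ be a subgroup of order $m$ and index $r=(n-1)/m$. Write $e(t)=e^{2\pi it}$ and $\widehat z(\xi)=\sum_{j\in\mathbb F_n}z(j)e(j\xi/n)$. Put $F_\Lambda=n^{-1/2}(e(j\xi/n))_{\xi\in\Lambda,\,j\in\mathbb F_n}$. The frame of [1] is
$$D=R^\top\begin{bmatrix}\operatorname{Re}F_\Lambda&-\operatorname{Im}F_\Lambda\\ \operatorname{Im}F_\Lambda&\operatorname{Re}F_\Lambda\end{bmatrix}\in\mathbb R^{2m\times 2n},$$
where $R$ is any orthogonal matrix.

We identify $(f,g)\in\mathbb R^{2n}$ with $f+ig\in\mathbb C^n$. Sparsity counts real coordinates, and vector norms are Euclidean. Then $P=D^\top D$ is the orthogonal projection onto the row space
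$$V=\{z:\operatorname{supp}\widehat z\subset\Lambda\}.$$
If $m$ is even, then $-1\in\Lambda$ and $P$ acts on $f$ and $g$ separately.

The projection $P$ is convolution with $\bar\eta/n$, where $\eta(j)=\sum_{\xi\in\Lambda}e(j\xi/n)$. The function $\eta$ is constant on each coset $C$ of $\Lambda$ in $\mathbb F_n^*$, and Parseval's identity gives
$$\sum_C|\eta(C)|^2=n-m.\tag{2}$$

For an input $x$, let $L(y)=\frac12\|x-Dy\|^2$. One layer maps $y$ to
$$y^+=h_k(a),\qquad a=y+D^\top(x-Dy).$$
Here $h_k$ keeps $k$ entries of largest absolute value, with ties broken arbitrarily. The **descent constant** is
$$\kappa(k)=\inf\frac{L(y)-L(y^+)}{\frac12\|y^+-y\|^2},$$
where the infimum is over all inputs, all $k$-sparse $y$, and all admissible $y^+\ne y$. Theorem 5 of [1] implies that $\kappa(k)$ is at least (1).

Writing $\Delta=y^+-y$ and expanding squares, as in [1], gives
$$2\big(L(y)-L(y^+)\big)=\Gamma+\|\Delta-P\Delta\|^2,\qquad \Gamma=\|y-a\|^2-\|y^+-a\|^2\ge0.\tag{3}$$

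## 3 Monotonic Descent at Every Sparsity

Each term on the right of (3) can vanish. The next theorem is what prevents both from being small at once.

**Theorem 1 (Distance to Ternary Vectors).** *Let $\Lambda$ be a proper subgroup. Every nonzero $z\in\{0,\pm1\}^{2n}$ satisfies $\|z-Pz\|\ge 1/20$.*

**Remark:** For nonconstant $z$, the product $\prod_{\xi\ne0}\widehat z(\xi)$ is a nonzero Gaussian integer. This classical norm argument gives $\|z-Pz\|^2\gtrsim\|z\|_0^{-1/(r-1)}$. For the quadratic residues it would lead only to $\kappa(k)\gtrsim k^{-2}$. Theorem 1 removes the dependence on the support. Its main ingredient is a rigidity lemma for almost three-valued polynomials over $\mathbb F_n$. The idea of differentiating an identity that contains $X^n-X$ comes from Rédei [9]; see Biró [10] for two-valued polynomials.

**Theorem 2 (Strictly Monotonic Descent).** *Let $\Lambda$ be a proper subgroup. For every $1\le k\le 2n$,*
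$$\kappa(k)\ge\frac1{1600k}.$$
*In particular, the layers started from $y_0=0$ satisfy*
$$\sum_{t\ge0}\|y_{t+1}-y_t\|^2\le1600\,k\|x\|^2.$$

**Remark:** Some step among the first $T$ therefore has squared length $O(k\|x\|^2/T)$, whatever the width.

The subgroup must be proper. For $\Lambda=\mathbb F_n^*$ and $n\ge5$, take the real vector $a=\mathbf e_1+\mathbf e_2-(\mathbf e_3+\mathbf e_4)/2$ and $x=Da$. Both $\mathbf e_1$ and $\mathbf e_2$ have pre-activation $a$, and they have the same loss. With $k=1$, one of them moves to the other without descent.

## 4 Sharpness of the Descent Constant

**Theorem 3 (Almost Stalling Layers).** *Let $n=A^2+B^2$ be prime, with $A>0$ odd and $B>0$ even, and let $\Lambda$ be the quadratic residues. Then*
$$\kappa\Big(\frac{n-1}2\Big)\le\frac12\Big(1-\frac A{\sqrt n}\Big)\le\frac{B^2}{2n},\qquad \kappa(n-1)\le\frac A{\sqrt n}.$$
*The value $\frac12(1-A/\sqrt n)$ is approached by the step $y_1\to y_2$ of trajectories with a $k$-sparse start and no ties at the threshold.*

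**Corollary 1.** *Let $\Lambda$ be the quadratic residues.*

1. *If $n=A^2+4$ and $k=(n-1)/2$, then $\dfrac1{1600k}\le\kappa(k)\le\dfrac1k$.*
2. *For infinitely many primes $n$, some $k\in\{(n-1)/2,\,n-1\}$ has $\kappa(k)\le k^{-0.381}$.*
3. *Under GRH for the Hecke $L$-functions of $\mathbb Q(i)$, infinitely many primes $n$ have $\kappa(k)=O(\log^6k/k)$ at $k=(n-1)/2$.*

**Remark:** A guarantee $\kappa(k)\ge ck^{-\alpha}$ for all proper subgroup frames thus holds with $\alpha=1$. It fails for $\alpha<0.381$, and under GRH it fails for every $\alpha<1$. For $n=A^2+4$, the example also gives a ternary vector with $(n-1)/2$ nonzero entries within distance $1$ of $V$. At these primes, Theorem 1 has the right order even for dense vectors.

## 5 The Range of Constant Descent

We next ask how large $k$ can be before the constant starts to decay.

**Theorem 4 (Beyond the Square Root).** *For every $\beta\in(0,1)$ there is $c>0$ with the following property. If $n$ is sufficiently large, $m\le n^{1-\beta}$ and $k\le n^{1/2+c}$, then $\|P\Delta\|^2\le n^{-c}\|\Delta\|^2$ for every $2k$-sparse $\Delta$. Consequently $\kappa(k)\ge1-n^{-c}$.*

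**Remark:** The proof needs no improvement on the Gauss sum bound behind (1). Only a few cosets can come near that bound. A theorem of Vyugin and Shkredov [14] shows that these cosets contain few of the differences of the support.

**Theorem 5 (Decay at Small Linear Sparsity).** *For every $\varepsilon>0$ there is $\beta>0$ with the following property. If $n$ is sufficiently large and $m\ge n^{1-\beta}$ is even, then $\kappa(k)\le\varepsilon$ for some $k\le\varepsilon n$.*

**Remark:** Decay is therefore not confined to special primes or dense codes. For the quadratic residues it occurs at some $k=o(n)$ along all primes $n\equiv1\pmod4$.

## 6 Conclusion and Future Work

The sparsity restriction in the strict descent theorem of [1] can be removed for every proper subgroup. The price is a factor $1/k$, and quartic characters show that a polynomial price is unavoidable.

Two gaps remain. We prove that the exponent $1$ is optimal only under GRH or the infinitude of primes $A^2+4$. We also do not locate the sparsity at which the constant first decays, since Theorems 4 and 5 leave a wide interval.

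## Appendix A. Proof of Theorem 1

We need three lemmas. The degree of a rational function is the degree of its numerator minus that of its denominator. Zeros and poles are taken in $\overline{\mathbb F}_n$.

**Lemma 1.** *Let $G\in\mathbb F_n[X]$ have degree $g\le(n-1)/2$, and let*
$$E=\{j\in\mathbb F_n:G(j)\notin\{0,\pm1\}\}.$$
*If $1\le|E|\le n/16$, then $2G(j)=\pm1$ for every $j\in E$, and $g\ge(n-3)/2$.*

*Proof.* Put $b=|E|$. The hypothesis implies that $n\ge17$ and that $G$ is nonconstant. Since $G^3-G$ has at least $n-b\ge15b$ roots, we have $g\ge5b$. Let $U=X^n-X$, so that $U'=-1$, and define
$$W=\frac{G^3-G}{U},\qquad Z=3G'W-GW',\qquad Y=\frac{G'-W}{G}=\frac{G'}G-\frac{G^2-1}U.$$

*The function $Z$ has few zeros.* The poles of $W$ are exactly the points of $E$, and they are simple. Since $G\neq0$ on $E$, the function $Z$ has a double pole at each point of $E$ and no other pole. In particular $Z\ne0$.

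Differentiating $UW=G^3-G$ gives $UW'=(3G^2-1)G'+W$. Hence
$$UZ=-G(2G'+W).\tag{4}$$
As $\deg W=3g-n\le g-1$, we get $\deg Z\le2g-1-n<0$. So $Z$ has fewer than $2b$ zeros, counted with multiplicity.

*Most zeros of $G$ are simple and lie in $\mathbb F_n$.* Call such zeros ordinary. Consider any other zero, of multiplicity $\mu$.

- If it lies outside $\mathbb F_n$, then $W$ has order $\mu$ there, and $Z$ has order at least $2\mu-1\ge\mu$.
- If it lies in $\mathbb F_n$, then $\mu\ge2$, $W$ has order $\mu-1$, and $Z$ has order at least $2\mu-2\ge\mu$.

Thus $G$ has more than $g-2b\ge3b$ ordinary zeros.

*An auxiliary function vanishes.* Set $H=8Y-3Z'/Z$. At an ordinary zero $j$, write $t=X-j$ and $G=g_1t+g_2t^2+O(t^3)$, with $g_1\ne0$. Since $U=t^n-t$, we have $W=g_1+g_2t+O(t^2)$. Therefore
$$Y(j)=g_2/g_1,\qquad Z(j)=3g_1^2,\qquad Z'(j)=8g_1g_2,$$
and $H(j)=0$.

By the second formula for $Y$, all poles of $H$ are simple. They lie in $E$ or among the zeros of $Z$, because every non-ordinary zero of $G$ is a zero of $Z$. Thus there are fewer than $3b$ poles. Also $H$ vanishes at infinity. Since it has more than $3b$ zeros, $H=0$.

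*Conclusion.* At $j\in E$, the residue of $Y$ is $G(j)^2-1$, and that of $Z'/Z$ is $-2$. So $8(G(j)^2-1)+6=0$, which says $4G(j)^2=1$.

Finally, suppose $g<(n-1)/2$. Then $\deg W<g-1$, so $Y=g/X+O(X^{-2})$ at infinity, and (4) gives $\deg Z=2g-1-n$. The coefficient of $1/X$ in $H$ yields $8g\equiv3(2g-1)\pmod n$. Hence $g=(n-3)/2$. ∎

Let $\chi$ be the quadratic character, with $\chi(0)=0$.

**Lemma 2.** *Let $q$ be the integer nearest to $\sqrt n$. If $f\in\mathbb Z^n$ and $g\in\{0,\pm1\}^n$ satisfy $\|\chi*f-\sqrt n\,g\|<\sqrt n/10$, then $\chi*f=qg$.*

*Proof.* Fewer than $n/25$ points $j$ have $|\chi*f(j)-\sqrt n\,g(j)|\ge1/2$. At all other points, integrality gives $\chi*f(j)=qg(j)$. This settles $n<25$, so assume $n\ge29$.

By Euler's criterion, the polynomial
$$G(X)=q^{-1}\sum_l f(l)(X-l)^{(n-1)/2}\in\mathbb F_n[X]$$
represents $q^{-1}\chi*f$ modulo $n$. Its values lie in $\{0,\pm1\}$ at all but fewer than $n/25$ points. By Lemma 1, for every $j$ there is an integer $s$ with $|s|\le2$ and
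$$2\,\chi*f(j)\equiv sq\pmod n.$$
The two sides differ by at most $4.2\sqrt n+1<n$, so they are equal.

Thus $\chi*f(j)-qg(j)$ is a multiple of $q/2$. Its absolute value is at most $\sqrt n/10+1/2<q/2$, so it is zero. ∎

**Lemma 3.** *Let $f\in\mathbb Z^n$ be nonzero, with $\|f-Pf\|<1/20$. After fewer than $n/25$ points are removed from $\mathbb F_n$, the function $f$ takes each value at most $m$ times.*

*Proof.* Let $f_0$ be $f$ minus its mean. Convolution with the indicator $1_C$ of a coset has multiplier $\eta(\xi C)$ at $\xi\ne0$. This equals $\eta(C)$ when $\xi\in\Lambda$. By (2), $\sum_C|\eta(\xi C)-\eta(C)|^2\le4n$, and therefore
$$\sum_C\|1_C*f_0-\eta(C)f_0\|^2\le4n\|f-Pf\|^2<n/100.$$
Remove every $j$ such that $|1_C*f_0(j)-\eta(C)f_0(j)|\ge1/2$ for some $C$. This removes fewer than $n/25$ points.

Suppose $j,j'$ remain and $f(j)=f(j')$. For each $C$, the integer $1_C*f(j)-1_C*f(j')$ has absolute value less than $1$, so it is zero. The operator $P$ is a linear combination of the identity and the convolutions with the $1_C$. Hence $Pf(j)=Pf(j')$.

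The function $Pf$ is nonzero and has mean zero. For any constant $c$, the function $Pf-c$ is therefore nonzero, with at most $m+1$ nonzero Fourier coefficients. Tao's theorem [5] states that $|\operatorname{supp}z|+|\operatorname{supp}\widehat z|\ge n+1$ for every nonzero $z:\mathbb F_n\to\mathbb C$. So $Pf-c$ has at most $m$ zeros. ∎

*Proof of Theorem 1.* Enlarging $\Lambda$ can only reduce the distance, so we may assume that the index $r$ is prime. Suppose $\|z-Pz\|<1/20$.

Let $\psi$ be a multiplicative character with kernel $\Lambda$, extended by $\psi(0)=0$. Let $\gamma=\widehat\psi(1)$ be its Gauss sum. Then $|\gamma|=\sqrt n$ and $\widehat\psi=\gamma\bar\psi$, so
$$\|\psi*z-\gamma z\|\le2\sqrt n\,\|z-Pz\|<\sqrt n/10.\tag{5}$$

**Case $r=2$.** Here $\gamma/\sqrt n\in\{1,i\}$, so the real and imaginary parts of $\gamma z/\sqrt n$ are ternary. Applying Lemma 2 to the real and imaginary parts in (5) gives $\chi*z=q(\gamma/\sqrt n)z$. The eigenvalues of convolution with $\chi$ have modulus $0$ or $\sqrt n$, and $q$ is neither. This contradicts $z\ne0$.

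For odd $r$ we have $-1\in\Lambda$. We may then replace $z$ by a nonzero real or imaginary part $f$, and (5) still holds.

**Case $r\ge5$.** Lemma 3 gives $24n/25<3m<3n/5$, a contradiction.

**Case $r=3$.** Put $\omega=e(1/3)$. Let $\alpha\in\mathbb Z[\omega]$ be nearest to $\gamma$, so that $|\alpha-\gamma|<1$. The values of $\psi*f$ lie in $\mathbb Z[\omega]$, whose distinct points are at distance at least $1$. By (5), $\psi*f(j)=\alpha f(j)$ at more than $24n/25$ points. At every point,
$$|\psi*f(j)-\alpha f(j)|<\sqrt n/10+1<\sqrt n.\tag{6}$$

There is a ring homomorphism $\mathbb Z[\omega]\to\mathbb F_n$ sending $\psi(j)$ to $j^m$. Its kernel has index $n$, so its nonzero elements have modulus at least $\sqrt n$. It sends $\psi*f(j)$ to $G_0(j)$, where $G_0(X)=\sum_lf(l)(X-l)^m$ has degree at most $m=(n-1)/3$.

Suppose $\alpha$ lies in the kernel. Then $G_0$ has more than $m$ roots, so $G_0=0$. By (6), $\psi*f=\alpha f$ everywhere. Since $\widehat\psi$ is not constant on $\mathbb F_n^*$, it follows that $\widehat f$ vanishes at some $\xi\ne0$. Irreducibility of the cyclotomic polynomial then forces $f$ to be constant, contrary to Lemma 3.

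Otherwise, let $G$ be $G_0$ divided by the image of $\alpha$. It agrees with $f$ modulo $n$ at more than $24n/25$ points. If its set $E$ were nonempty, we would have $n>25$, and Lemma 1 would give $(n-3)/2\le(n-1)/3$, which is false.

So $G^3-G$ has $n$ roots and degree less than $n$, and $G$ is constant. Thus $f$ takes one value more than $24n/25$ times. Lemma 3 allows fewer than $n/3+n/25$. ∎

## Appendix B. Proof of Theorem 2

The extremal role of equal-magnitude entries for hard thresholding also appears in [8]. We use the following quantitative form.

**Lemma 4.** *For every step from a $k$-sparse $y$, there are $\tau\ge0$ and $v\in\{0,\pm1\}^{2n}$ with $\|v\|_0\le2k$ and $\Gamma\ge\|\Delta-\tau v\|^2$.*

*Proof.* Let $S^+$ be the $k$ selected indices, and put $\tau=\min_{j\in S^+}|a_j|$. Choose $S\supset\operatorname{supp}y$ with $|S|=k$. Set $v_j=\operatorname{sign}a_j$ on $S^+\setminus S$, $v_j=-\operatorname{sign}y_j$ on $S\setminus S^+$, and $v_j=0$ elsewhere. We take $\operatorname{sign}0=1$.

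The two set differences have equal size, so
$$\Gamma=\sum_{S\cap S^+}\Delta_j^2+\sum_{S^+\setminus S}(a_j^2-\tau^2)+\sum_{S\setminus S^+}(y_j^2-2y_ja_j+\tau^2).$$
In the second sum $|a_j|\ge\tau$, so each term is at least $(|a_j|-\tau)^2$. In the third sum $|a_j|\le\tau$, so each term is at least $(|y_j|-\tau)^2$. In both cases the lower bound equals $(\Delta_j-\tau v_j)^2$. ∎

*Proof of Theorem 2.* Let $\Delta\ne0$. If $v=0$, then $\Gamma\ge\|\Delta\|^2$ and the bound follows from (3).

Otherwise, normalize $v$ and $\Delta$ to unit vectors $\tilde v$ and $\tilde\Delta$. Put
$$s_1=\operatorname{dist}(\tilde\Delta,\mathbb Rv)=\operatorname{dist}(\tilde v,\mathbb R\Delta),\qquad s_2=\operatorname{dist}(\tilde\Delta,V).$$
Project $\tilde v$ first onto $\mathbb R\Delta$ and then onto $V$. With Theorem 1, this gives
$$s_1+s_2\ge\operatorname{dist}(\tilde v,V)\ge\frac1{20\sqrt{2k}}.$$
By (3) and Lemma 4,
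$$\frac{2(L(y)-L(y^+))}{\|\Delta\|^2}\ge s_1^2+s_2^2\ge\frac{(s_1+s_2)^2}2\ge\frac1{1600k}.$$
Summing over the layers, with $L(0)=\|x\|^2/2$, gives the second claim. ∎

## Appendix C. Proof of Theorem 3 and Corollary 1

*Proof of Theorem 3.* Let $\psi$ be a character of order four, so that $\psi^2=\chi$. A change of variables gives
$$\chi*\psi=J\bar\psi,\qquad J=\sum_l\chi(1-l)\psi(l).$$
The Jacobi sum $J$ is a Gaussian integer with $|J|^2=n$. Its imaginary part is a sum of $(n-1)/2$ signs, one for each nonresidue, and is therefore even. Hence $J=\pm A\pm iB$.

The vectors $\operatorname{Re}\psi$ and $\operatorname{Im}\psi$ have mean zero and disjoint supports of size $(n-1)/2$. Their nonzero entries are $\pm1$. After normalizing them and choosing their order and signs, we obtain orthonormal vectors $u,u'$ with
$$\chi*u=Au+Bu',\qquad \chi*u'=Bu-Au'.$$

Define $\theta\in(0,\pi/4)$ by $\cos2\theta=A/\sqrt n$. On functions of mean zero, $Pf=\frac12(f+n^{-1/2}\chi*f)$. Thus on the plane spanned by $u$ and $u'$, the operator $P$ is the projection onto
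$$\varphi=\cos\theta\,u+\sin\theta\,u'.$$
A vector $(c_1u+c_2u',\,c_3u+c_4u')$ consists of four blocks of size $(n-1)/2$. Within each block the entries have equal magnitude, so thresholding compares only the numbers $|c_i|$.

**Sparsity $k=(n-1)/2$.** For small $\epsilon>0$, put $c_*=\cos\theta-\epsilon$ and $x=D(c_*u,\varphi)$. From $y=(cu,0)$, the pre-activation has block coefficients
$$\big(c_*+(c-c_*)\sin^2\theta,\ \ (c_*-c)\cos\theta\sin\theta,\ \ \cos\theta,\ \ \sin\theta\big).$$
Start from $c=c_*+2\epsilon/\sin^2\theta$. The second coefficient is $O(\epsilon)$ in the next two steps. The first coefficient equals $\cos\theta+\epsilon$ at the first step and $\cos\theta-\epsilon\cos2\theta$ at the second. Therefore
$$y_1=((\cos\theta+\epsilon)u,\,0),\qquad y_2=(0,\,\cos\theta\,u).$$
As $\epsilon\to0$,
$$2L(y_1)\to1,\qquad 2L(y_2)\to\cos^4\theta+\sin^4\theta,\qquad\|y_2-y_1\|^2\to2\cos^2\theta.$$
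The descent ratio tends to
$$\sin^2\theta=\tfrac12(1-A/\sqrt n)\le\tfrac12(1-A^2/n)=B^2/(2n).$$

**Sparsity $k=n-1$.** Take $0<\alpha<\tan\theta$, $y=(\alpha\varphi,0)$ and $x=D(\alpha\varphi,\varphi)$. Then $a=(\alpha\varphi,\varphi)$ and $y^+=(0,\varphi)$. The descent ratio is $(1-\alpha^2)/(1+\alpha^2)$. It tends to $\cos2\theta=A/\sqrt n$ as $\alpha\uparrow\tan\theta$. ∎

*Proof of Corollary 1.* Part 1 follows from Theorems 2 and 3 with $B=2$.

Harman and Lewis [11] prove that infinitely many primes $n=A^2+B^2$ satisfy $\min(A,B)\le n^{0.119}$. For each of them, one of the two bounds in Theorem 3 is at most $n^{-0.381}$. This proves part 2.

For part 3 we use the classical GRH argument for primes in sectors (cf. [12]), keeping track of parity. An odd prime ideal $\mathfrak p$ of $\mathbb Z[i]$ has a unique generator $\pi\equiv1\pmod{2+2i}$, and the imaginary part of $\pi$ is even. The map $\lambda(\mathfrak p)=\pi/|\pi|$ defines a Hecke character of infinite order. Under GRH, Theorem 5.15 of [13] gives
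$$\sum_{X<N\mathfrak p\le2X}\lambda(\mathfrak p)^l\log N\mathfrak p=O(\sqrt X\log^2X)\qquad(1\le l\le X).$$
The total weight is asymptotic to $X$, and inert primes contribute $O(\sqrt X)$.

By the Erdős–Turán inequality, the weighted angles of the split primes have discrepancy $O(X^{-1/2}\log^3X)$. So for every large $X$, some split prime in this range has $|\arg\pi|=O(X^{-1/2}\log^3X)$. Its norm $n$ has $B=O(\log^3n)$, and Theorem 3 applies. ∎

## Appendix D. Proof of Theorem 4

Vyugin and Shkredov [14] prove the following. There are positive sequences $\alpha_\ell,\beta_\ell\to0$ and constants $K_\ell$ such that, whenever $m\le n^{1-\beta_\ell}/K_\ell$, the sets $\Lambda+j_1,\dots,\Lambda+j_\ell$ with distinct $j_i$ have at most $K_\ell m^{1/2+\alpha_\ell}$ common points. (For bounded $m$ this is trivial.) By dilation, the same holds for every coset $C$.

Fix $\ell$ with $\alpha_\ell\le\beta/8$ and $\beta_\ell<\beta$. For large $n$, these intersections then have at most $t=n^{1/2-\beta/4}$ points. Put $c=\beta/(48\ell)$.

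The support of $\Delta$, viewed in $\mathbb C^n$, lies in a set $S$ of size $s$ with $\sqrt n\le s\le2n^{1/2+c}$. For a coset $C$ and $j\in S$, let $d_j=|\{l\in S:j-l\in C\}|$. We use the Kővári–Sós–Turán double count. Counting ordered $\ell$-tuples of distinct points gives
$$\sum_{j\in S}(d_j-\ell)_+^\ell\le s^\ell t.$$
By Hölder's inequality, for large $n$,
$$\sum_{j\in S}d_j\le\ell s+s^2(t/s)^{1/\ell}\le2s^2n^{-12c}.$$

By (2), every coset has $|\eta(C)|\le\sqrt n$, and at most $n^{6c}$ cosets have $|\eta(C)|>n^{1/2-3c}$. Split the $S\times S$ submatrix of $P$ into its diagonal, the entries from these cosets, and the remaining entries. Bound the last two parts by their Frobenius norms. The operator norm of the submatrix is then at most
$$\frac mn+\frac{(2s^2n^{-6c})^{1/2}}{\sqrt n}+s\,n^{-1/2-3c}\le n^{-\beta}+5n^{-2c}\le n^{-c}$$
for large $n$. Hence $\|P\Delta\|^2=\langle P\Delta,\Delta\rangle\le n^{-c}\|\Delta\|^2$, and (3) gives the bound on $\kappa(k)$. ∎

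## Appendix E. Proof of Theorem 5

**Lemma 5.** *Let $m$ be even and $0<\delta\le1/4$. If $v\in\{0,\pm1\}^n$ has $k\ge1$ nonzero entries and $\|v-Pv\|^2\le\delta^4k$, then $\kappa(k)\le16\delta$.*

*Proof.* Put $\tau=1-\delta$, $y=(\tau v,0)$ and $x=D(\tau v,v)$. Then $a=(\tau v,Pv)$. The set $E=\{j:|Pv(j)-v(j)|\ge\delta\}$ has at most $\delta^2k$ points. Outside $E$, we have $|Pv|>\tau$ on $\operatorname{supp}v$ and $|Pv|<\tau$ elsewhere.

Every selected entry has magnitude at least $\tau$. If an entry of the first half is selected, then all of $\operatorname{supp}v\setminus E$ is selected in the second half. If none is, then all $k$ selected entries lie in $\operatorname{supp}v\cup E$ in the second half.

In either case, at least $(1-\delta^2)k$ selected entries lie in the second copy of $\operatorname{supp}v$. Hence
$$\|y^+-(0,v)\|^2\le2\delta^2k+\delta^4k\le4\delta^2k,\qquad \|\Delta\|^2\ge\tau^2(1-\delta^2)k\ge k/2.$$
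Now $2L(y)=\|Pv\|^2\le k$, while
$$\sqrt{2L(y^+)}\ge\tau\|Pv\|-2\delta\sqrt k\ge(1-4\delta)\sqrt k.$$
Thus $2(L(y)-L(y^+))\le8\delta k\le16\delta\|\Delta\|^2$. ∎

*Proof of Theorem 5.* We may assume $\varepsilon\le1$. Put $\delta=\varepsilon/16$, and choose $q$ with $2^{-q}<\delta^4/2$.

*A ternary function on a torus.* Let $F:\mathbb R/\mathbb Z\to\{0,\pm1\}$ equal $1$ on $[-1/8,1/8]$, equal $-1$ on $[3/8,5/8]$, and vanish elsewhere. The frequencies $\pm1$ carry the fraction $8/\pi^2>1/2$ of its squared $L^2$ norm.

Let $\Phi=F^{\otimes q}$, whose support has measure $2^{-q}$. The frequency vectors with no coordinate equal to $\pm1$ carry at most the fraction $2^{-q}$ of $\|\Phi\|_2^2$. So there are primitive integer vectors $\nu_1,\dots,\nu_M$, pairwise non-proportional, and a trigonometric polynomial $\Psi$ with frequencies $\pm\nu_i$ such that
$$\|\Phi-\Psi\|_2^2\le\tfrac12\delta^4\|\Phi\|_2^2.$$
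Set $\beta=1/(3M)$. Implied constants below depend only on these choices.

*Placing the frequencies in $\Lambda$.* For large $n$, the $\nu_i$ remain pairwise non-proportional modulo $n$. Choose $w\in\mathbb F_n^q$ with all $\langle\nu_i,w\rangle\ne0$. For all but an $O(1/n)$ fraction of $\xi_0\in\mathbb F_n^q$, the linear polynomials $t\mapsto\langle\nu_i,\xi_0+tw\rangle$ have distinct roots.

For such polynomials, Weil's bound [13] says that a product of multiplicative characters evaluated at them, not all trivial, has sum over $t$ of modulus at most $M\sqrt n$. Expand $1_\Lambda$ in characters and average over $\xi_0$. The fraction of $\xi\in\mathbb F_n^q$ with all $\langle\nu_i,\xi\rangle\in\Lambda$ is then
$$r^{-M}+O(n^{-1/2})\ge n^{-1/3}-O(n^{-1/2}).$$

Only an $O(n^{-1/2})$ fraction of $\xi$ satisfy a relation $\langle\nu,\xi\rangle=0$ with $\nu\in\mathbb Z^q$ and $0<\|\nu\|_\infty\le n^{1/(2q)}$. For large $n$ we can therefore choose $\xi$ with all $\langle\nu_i,\xi\rangle\in\Lambda$ and no such relation.

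*The vector.* By Weyl's criterion, for any such choices the points $j\xi/n$, $j\in\mathbb F_n$, equidistribute on the torus as $n\to\infty$. Put $v(j)=\Phi(j\xi/n)$. Since $\Phi$ is Riemann integrable, $v$ has $k=(2^{-q}+o(1))n\le\varepsilon n$ nonzero entries.

The function $j\mapsto\Psi(j\xi/n)$ lies in $V$, because $-1\in\Lambda$. Hence $\|v-Pv\|^2\le(\delta^4/2+o(1))k$. For large $n$, Lemma 5 gives $\kappa(k)\le\varepsilon$. ∎
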